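\documentclass[review]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{On the Computational Cost of an Unknown Error Covariance in Ultrahigh Dimensional Multivariate Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian methods for multivariate regression learn the error covariance together with the set of active predictors. We ask what this costs in computation. There are $n$ observations, $q\le n/100$ responses and $p\ge n^8$ Gaussian predictors. A known number $s$ of predictors are active, and $n$ exceeds a large multiple of $s\log p$. The design is well conditioned, inactive predictors are independent of active ones, and every effect is large in Mahalanobis norm. The true model can then be found in polynomial time if the error covariance is known, and by exhaustive search if it is not. Put $D=q(s\log p/n)^2$. For an arbitrary unknown covariance we give an algorithm with running time $p^{O(1)}e^{O(D)}$. In the other direction, let $D\ge48\log p$. We exhibit a rank-one family with independent predictors and squared effect sizes as large as $e^n$ on which, for every exchangeable prior with a point-mass or Gaussian spike and model size at most $n$, either the true model has posterior probability below $1/2$ or every sampler that adds one predictor at a time needs $e^{\Omega(D)}$ steps to mix. This holds with high probability and uses no complexity assumption. Polynomials of degree at most $D/24$ cannot detect the signal in this family. For $q=\lfloor n/100\rfloor$ we also give a reduction from negatively spiked sparse principal component analysis, which applies to all algorithms. The upper and lower bounds both change from polynomial to superpolynomial at $n\asymp s\sqrt{q\log p}$.
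\end{abstract}

\end{frontmatter}

\section{Introduction}

Genetic association studies often record many traits on each subject and search a very large pool of variants for the few that affect them \cite{oreilly,zhou}. A joint analysis is attractive because the errors of the traits are correlated, so that some combination of traits may be much less noisy than any single one. That combination is seldom known. It has to be learned from the data that are used to select the predictors.

Frequentist theory is most complete when the errors have been whitened. The multivariate group LASSO then selects or estimates a shared support in polynomial time \cite{owj,lounici}, and simultaneous greedy selection is a simple alternative \cite{tgs}. Rothman et al.\ \cite{rothman} estimate the coefficients and the error covariance together, at the price of a nonconvex objective.

For a single response, Bayesian selection with spike and slab priors \cite{george} is supported by two kinds of results. Narisetty and He \cite{narisetty} proved strong selection consistency, meaning that the posterior probability of the true model tends to one. Yang et al.\ \cite{ywj} showed that, for a suitable prior and under design and signal conditions, consistency is accompanied by rapid mixing of a local sampler.

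Multivariate versions go back to Brown et al.\ \cite{brown}. Ning et al.\ \cite{ning} and Koner and Williams \cite{koner} proved selection results with an unknown covariance. Our starting point is the Bayesian multivariate variable selection (BMVS) method of Dai et al.\ \cite{dai}, which combines the priors of \cite{narisetty} with an inverse Wishart prior. It aims at three things: strong selection consistency in ultrahigh dimension, an unrestricted error covariance, and a fast Gibbs sampler. Its theory fixes the number of responses and the size of the true model, and does not address the sampler. We ask whether the three aims are compatible, for any prior, when these two numbers grow.

Much of the computational theory of sparse regression traces hardness to the design \cite{zwj,gaoaragam,bdt,kkmr}. The results closest to ours concern sparse canonical correlation analysis with two sparse directions. Gao et al.\ \cite{gmz} gave a reduction from planted clique, and Laha and Mukherjee \cite{laha} gave low-degree bounds for support recovery. Our hard family is a canonical correlation model in which one direction is dense and of dimension below $n$, and the correlation is close to one. It is related to the problem of a sparse vector planted in a random subspace \cite{demanet,mao}. For sparse principal component analysis (PCA), subexponential algorithms based on small seed sets appear in \cite{dkwb,holtzman}, and free energy barriers for particular Gibbs measures appear in \cite{bwz}. We borrow both ideas. The barrier proved here comes from a symmetry argument, which makes it independent of the prior.

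In this article, we show that the error covariance alone can be a computational obstacle. We assume $n\ge100q$, $n\ge C_0s\log p$ and $p\ge n^8$, with $s$ known. The Gaussian design is well conditioned, its inactive and active columns are independent, and each squared Mahalanobis effect is at least a constant $C_0$. The central quantity is
\begin{equation}\label{D}
D=q\left(\frac{s\log p}{n}\right)^2 .
\end{equation}
The results, stated precisely and proved in the Appendix, are as follows.
\begin{itemize}
\item Greedy selection finds the true model if the covariance is known, and exhaustive search finds it if the covariance is unknown (Theorem \ref{bench}). These are benchmarks, proved by standard arguments.
\item For every unknown covariance, a new algorithm finds the true model in time $p^{O(1)}e^{O(D)}$ (Theorem \ref{upper}).
\item Let $D\ge48\log p$. On a rank-one family with independent predictors, a symmetric posterior on models of size at most $n$ cannot both concentrate on the true model and be sampled by one-at-a-time moves in fewer than $e^{\Omega(D)}$ steps (Theorem \ref{mcmc}). This is our main result. It covers the BMVS prior, truncated to that size, with any hyperparameters.
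\item On the same family, polynomials of degree at most $D/24$ cannot detect the signal (Theorem \ref{lowdeg}). For $q=\lfloor n/100\rfloor$, any selector yields a test for negatively spiked sparse PCA with a near-critical spike (Theorem \ref{reduction}).
\end{itemize}

\section{Methodology}

\subsection{Prior distributions and hyperparameters}

The model is
\begin{equation}\label{model}
Y=X\beta+E ,
\end{equation}
where $X\in\R^{n\times p}$ has independent $N_p(0,\Gamma)$ rows and columns $x_j$. The error matrix $E\in\R^{n\times q}$ is independent of $X$ and has independent $N_q(0,\Sigma)$ rows, with $\Sigma$ any positive definite matrix. A model is a set $k\subset\{1,\dots,p\}$. The true model $t$ indexes the nonzero rows $\beta_j$ of $\beta$, and $s=|t|$. The strength of predictor $j$ is
\[
\lambda_j=\beta_j\Sigma^{-1}\beta_j' ,
\]
which is unchanged by invertible linear transformations of the responses.

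In the BMVS prior \cite{dai}, predictors enter $k$ independently. Given $k$, the row $\beta_j$ is $N_q(0,\sigma_\beta^2\tau_1^2I)$ for $j\in k$ and $N_q(0,\sigma_\beta^2\tau_0^2I)$ otherwise. The parameters $\sigma_\beta^2$ and $\Sigma$ have inverse gamma and inverse Wishart priors.

Our lower bounds use the following family of true parameters. Fix $\lambda>0$. Draw $t$ uniformly among sets of size $s$, draw $u$ uniformly from the unit sphere of $\R^q$, and put
\begin{equation}\label{hard}
\Gamma=I,\qquad \beta=\frac{\varrho}{\sqrt s}\,\mathbf 1_tu',\qquad \Sigma=I-\varrho^2uu',\qquad \varrho^2=\frac{s\lambda}{1+s\lambda}.
\end{equation}
Then $\lambda_j=\lambda$ for all $j\in t$, and the rows of $Y$ are $N_q(0,I)$. All active predictors act on one composite trait, which is measured with little error. We write $\PP_\lambda$ for the joint law of the parameters and the data. We write $\PP_0$ for the null law, under which $X$ and $Y$ are independent standard Gaussian matrices.

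\subsection{Posterior distributions}\label{post}

We call a data-dependent distribution $\pi$ on models \emph{symmetric} if
\begin{equation}\label{sym}
\pi(k)\propto w(k)=F(X_k,Y,XX')\,\mathbf 1\{|k|\le n\},\qquad w(\emptyset)>0,
\end{equation}
where $F$ is finite, nonnegative, measurable and unaffected by the order of the columns of $X_k$. The function $F$ may depend on $n,p,q,s$ and $\lambda$.

Every prior that is exchangeable in the predictors, has a point-mass spike, gives the empty model positive mass and is supported on $|k|\le n$ has a posterior of this form. The slab and the prior on $\Sigma$ are arbitrary. A common Gaussian spike is also allowed, since it enters the marginal likelihood only through $XX'-X_kX_k'$. For example, under BMVS the covariance of $\operatorname{vec}(Y)$ given $(k,\sigma_\beta^2,\Sigma)$ is
\[
\Sigma\otimes I_n+\sigma_\beta^2\,I_q\otimes\{\tau_0^2XX'+(\tau_1^2-\tau_0^2)X_kX_k'\}.
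\]
Hyperparameters computed from $Y$ and fractional posteriors are covered as well.

A \emph{$b$-local sampler} is a Markov chain $(k_i,\vartheta_i)$ with $|k_{i+1}\setminus k_i|\le b$, all of whose transition kernels preserve one distribution with $k$-marginal $\pi$. The auxiliary state $\vartheta$ may contain $\beta$, $\Sigma$ and hyperparameters. The kernels may vary with time, need not be reversible, and may use all the data. Thus Gibbs samplers that update one indicator at a time are $1$-local, and so are add--delete--swap samplers with informed proposals. To \emph{start from} a set of models means to start from the invariant distribution conditioned on that set.

\subsection{Estimation}\label{est}

We use three procedures. Each is given $s$, and the third also uses the constants $\omega$ and $C_0$ of the Conditions in the Appendix. Let $P_k$ be the projection onto the columns of $X_k$.

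\emph{Greedy selection, for known $\Sigma$} \cite{tgs}. Begin with $k=\emptyset$. At each of $s$ steps, add the $j\notin k$ that maximizes $\|x_j'(I-P_k)Y\Sigma^{-1/2}\|$.

\emph{Exhaustive search.} For $j\in k$, regress $x_j$ first on $X_{k\setminus j}$ and then on $(X_{k\setminus j},Y)$. Let $\Lambda_j(k)$ be the ratio of the first residual sum of squares to the second, which is the reciprocal of Wilks' statistic. Return the model of size $s$ that maximizes $\Lambda(k)=\min_{j\in k}\Lambda_j(k)$.

\emph{Seeded selection.} Split the rows into three parts of size $\lfloor n/3\rfloor$, and put
\[
\ell=\left\lceil C_0s^2(q+\log p)\log p/n^2\right\rceil,\qquad \tau=\omega^{-1/2}\big(\sqrt q+\sqrt{6\log p}\big).
\]
Given the current model $k$, let $R^{(h)}$ be the residual matrix of $Y$ on $X_k$ in part $h$. For $u\in\R^q\setminus\{0\}$ define
\[
z^{(h)}(u)=X^{(h)\prime}R^{(h)}u\,/\,\|R^{(h)}u\|\in\R^p .
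\]
Let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ entries of $z$ that are largest in absolute value. Begin with $k=\emptyset$ and perform $s$ rounds of the following.
\begin{enumerate}
\item For each $j\notin k$, project $x_j^{(3)}$ onto the columns of $R^{(3)}$. If the longest projection has length above $\tau$, add that predictor and end the round.
\item Otherwise, let $u_j\in\R^q$ be the least squares coefficient of $x_j^{(1)}$ on $R^{(1)}$. For every seed set $J$ of at most $\ell$ predictors, take a basis of $\operatorname{span}\{u_j:j\in J\}$ that is orthonormal for the norm $\|R^{(1)}u\|$. List all its nonzero combinations with integer coefficients in $[-\ell,\ell]$.
\item Let $\hat u$ be the listed vector that maximizes $\|z^{(2)}(u)\|_{(s)}$. Add the $j\notin k$ that maximizes $|z_j^{(3)}(\hat u)|$.
\end{enumerate}
A seed need not explain the responses. It only has to point weakly toward an informative combination of them.

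\section{Illustrative settings}

The following comparisons are consequences of the theorems, under the same conditions. We report no numerical experiments.
\begin{itemize}
\item \emph{Setting 1}: $q=O(\log p)$. Then $D=O(\log p)$ and seeded selection runs in polynomial time. In particular, our barrier does not arise for the fixed $q$ of \cite{dai}.
\item \emph{Setting 2}: $n\asymp s\log p$ and $q\gg\log p$. This sample size suffices for greedy selection when $\Sigma$ is known. Here $D\asymp q$, so both the upper and the lower bounds are exponential in the number of responses.
\item \emph{Setting 3}: $q=\lfloor n/100\rfloor$, $s=\lfloor n^{3/4}\rfloor$ and $p=n^8$. The sample size exceeds $s\log p$ by a polynomial factor, yet $D\asymp\sqrt n\log^2n$.
\end{itemize}

A heuristic explains why strong signals do not help in the family (\ref{hard}). The signal of the omitted predictors can be absorbed into the error covariance, so each active predictor has squared multiple correlation below $1/s$ with the responses, whatever $\lambda$ is. A set of $j$ active predictors then carries log evidence of order $(jn/s)^2/q$, while naming the set costs $j\log p$. The largest deficit over $j$ is of order $D$.

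Theorem \ref{lowdeg} also says something about marginal screening. Let $\Gamma=I$ and $q\ge\log p$, and let $\rho^2$ be the largest squared multiple correlation of one predictor with the responses. For that predictor, the squared length of the projection of $x_j$ onto the columns of $Y$ is $q+(n-q)\rho^2+O_P(\sqrt q+\rho\sqrt n)$. Under $\PP_0$ it is $\chi^2_q$. The largest of these statistics therefore detects the signal when $n\rho^2\ge C\sqrt{q\log p}$. By Theorem \ref{lowdeg}, for every $(\beta,\Sigma)$, polynomials of degree $\log p$ fail when $n\rho^2\le\sqrt{q\log p/24}$, if the labels of the predictors and the coordinates of the responses are unknown.

\section{Discussion}

Under our conditions, strong selection consistency, an unrestricted covariance and rapid local mixing cannot all hold when $n\ll s\sqrt{q\log p}$. The first two are compatible. Give $\PP_0$ and $\PP_\lambda$ equal prior weight. By Theorem \ref{bench}(b) the true model can be identified under this prior, so its posterior probability tends to one. This remains true after any other prior is mixed in with weight $1/n$, because by Markov's inequality that component has posterior weight $O_P(1/n)$. The difficulty lies in reaching the mode.

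The results have several limits. We do not prove an unconditional lower bound for all algorithms. Theorem \ref{mcmc} concerns local samplers, and seeded selection is not such a sampler. Theorem \ref{lowdeg} is only evidence of general hardness, and lattice methods can overcome low-degree bounds in nearly noiseless discrete problems \cite{zswb}. Theorem \ref{reduction} gives hardness only under a conjecture, and only for $q$ proportional to $n$. The hard family has rank one, and we do not claim that typical draws from an isotropic slab are hard. Finally, the upper bound uses the independence of active and inactive predictors. Removing this assumption and finding the sharp constant in the exponent are natural next problems.

\section{Appendix}

We use the following notation and standard facts.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A generic row of the data is $(\sx,\sy)$.
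\item Fix $\omega\in(0,10^{-3}]$, and let $C_0=C_0(\omega)$ be sufficiently large. The constants $c,C>0$ depend only on $\omega$. Except in the running time, they do not depend on $C_0$.
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. For $r\le N$, the singular values of a standard Gaussian $N\times r$ matrix lie within $\sqrt r+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \cite{ds}.
\item $\zeta_r$ denotes a coordinate of a uniform unit vector in $\R^r$. It satisfies $\E\zeta_r^{2i}\le(2i-1)!!/r^i$, and hence $\E e^{x\zeta_r}\le e^{x^2/(2r)}$.
\end{itemize}

\subsection*{Conditions}

\subsubsection*{Condition 1} (Dimensions). $s\ge1$, $n\ge100q$, $n\ge C_0s\log p$ and $p\ge n^8$. In particular $D\le n$ and $D/\log p\le s/100$.

\subsubsection*{Condition 2} (Design). The eigenvalues of $\Gamma$ lie in $[\omega,1/\omega]$, and $\Gamma_{ij}=0$ whenever $i\in t$ and $j\notin t$.

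\subsubsection*{Condition 3} (Signal). $\lambda_j\ge C_0$ for all $j\in t$.

\medskip
The family (\ref{hard}) satisfies Conditions 2 and 3 whenever $\lambda\ge C_0$.

\subsection*{Main Lemma and Theorems}

For $A\in\R^{p\times q}$ with $\|A\|<1$, consider $n$ independent Gaussian rows $(\sx,\sy)$ with standard marginals and $\Cov(\sx,\sy)=A$. Let $L_A$ be their density with respect to $\PP_0$, and let $L_A^{(d)}$ be its Hermite component of degree $d$. Inner products of densities are taken in $L^2(\PP_0)$.

\begin{lemma}\label{moment}
The components $L_A^{(d)}$ vanish for odd $d$. Moreover:
\begin{itemize}
\item[(i)] If $A=vu'$ and $B=\tilde v\tilde u'$, then $\langle L_A,L_B\rangle=\{1-(v'\tilde v)(u'\tilde u)\}^{-n}$.
\item[(ii)] Let $A$ and $B$ have rows $a_j'$ and $b_j'$, and let $O_1,O_2$ be independent Haar orthogonal $q\times q$ matrices. For $r\ge1$,
\[
\E\big\langle L_{AO_1}^{(2r)},L_{BO_2}^{(2r)}\big\rangle\le\binom{n+r-1}{r}\Big(\sum_j\|a_j\|\|b_j\|\Big)^r\,\E\zeta_q^r .
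\]
\end{itemize}
\end{lemma}

\begin{thm}[Benchmarks]\label{bench}
Under Conditions 1--3, with probability at least $1-C/p$:
\begin{itemize}
\item[(a)] greedy selection with known $\Sigma$ returns $t$;
\item[(b)] $\Lambda(t)>4$, and $\Lambda(k)\le4$ for every other model of size $s$.
\end{itemize}
Under Condition 1 and $\PP_0$, with probability at least $1-C/p$, every model of size $s$ has $\Lambda(k)\le4$.
\end{thm}

\begin{thm}[Unknown covariance]\label{upper}
Under Conditions 1--3, seeded selection returns $t$ with probability at least $1-C/p$. It uses at most $p^Ce^{CD}$ arithmetic operations.
\end{thm}

\begin{thm}[Local samplers]\label{mcmc}
Assume Condition 1, $C_0\le\lambda\le e^n$, $b\ge1$ and $D\ge48b\log p$. Let $\pi$ be symmetric. With $\PP_\lambda$-probability at least $1-33p^{-1/12}$, every $b$-local sampler started from the models disjoint from $t$ satisfies, for all $T\ge1$,
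\begin{equation}\label{hit}
\PP\Big(\max_{i\le T}|k_i\cap t|>s/100\ \Big|\ X,Y,t\Big)\le3Te^{-D/1200}.
\end{equation}
On this event, either $\pi(t)<1/2$ or every such sampler needs at least $e^{D/1200}/12$ steps to come within total variation distance $1/4$ of its target.

Let $\varepsilon=\PP_0\{\pi(\emptyset)<1/2\}$. Outside a further event of probability at most $33\sqrt\varepsilon$, the bound (\ref{hit}) holds for samplers started from the empty model, with $24$ in place of $3$.
\end{thm}

The next theorem uses the low-degree framework \cite{kwb}. Take $\Gamma=I$ and any $(\beta,\Sigma)$ with $s$ nonzero rows. Put $\Omega=\Sigma+\beta'\beta$ and $\rho^2=\max_j\beta_j\Omega^{-1}\beta_j'$. Let $\PP_1$ be the law of the data after the predictors are permuted at random and $Y$ is replaced by $Y\Omega^{-1/2}O$, with $O$ Haar orthogonal. These operations preserve the strengths $\lambda_j$.

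\begin{thm}[Low-degree tests]\label{lowdeg}
Assume Condition 1. Every polynomial $f(X,Y)$ of degree $d\le\min\{2n,\ q\log^2p/(24n^2\rho^4)\}$ satisfies
\[
(\E_1f-\E_0f)^2\le2p^{-1/4}\Var_0f .
\]
In particular, this holds with $\PP_1=\PP_\lambda$ for every $\lambda>0$ and $d\le D/24$.
\end{thm}

In \emph{negatively spiked sparse PCA} \cite{bb}, one tests whether $n$ independent vectors come from $N_p(0,I)$ or from $N_p(0,I-\theta vv')$. The unknown vector $v$ has $s$ entries $\pm s^{-1/2}$ and zeros elsewhere.

\begin{thm}[Reduction]\label{reduction}
Assume Condition 1 with $q=\lfloor n/100\rfloor$. Let $\lambda\ge C_0$ and $1-1/(2s\lambda)\le\theta<1$. Suppose that a procedure, given neither $\Gamma$ nor $\Sigma$, returns $t$ with probability at least $1-\varepsilon$ whenever Condition 2 holds and $\min_{j\in t}\lambda_j\ge\lambda$. Then one call to it, with polynomially many further operations, gives a test for negatively spiked sparse PCA whose two error probabilities sum to at most $\varepsilon+C/p$.
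\end{thm}

It is conjectured that no polynomial-time test has vanishing errors when $n\le s^{2-\delta}$, $p$ is a large power of $s$, and $1-\theta$ is an inverse power of $s$. Hypotheses of this kind underlie \cite{bdt,kkmr}. For $q\asymp n$, the range $n\ll s^2$ is the range $n\ll s\sqrt q$.

\section*{Proof of Lemma 1}

The joint covariance of a row has eigenvalues in $(0,2)$, so $L_A\in L^2(\PP_0)$. For one row,
\[
\E\exp\{g'\sx+h'\sy-\|g\|^2/2-\|h\|^2/2\}=\exp(g'Ah).
\]
Compare coefficients, and write $H_\alpha$ for the orthonormal Hermite polynomials. Then $\E H_\alpha(\sx)H_\gamma(\sy)$ vanishes unless $|\alpha|=|\gamma|$. For $|\alpha|=|\gamma|=r$ these numbers form the matrix of $\operatorname{Sym}^r(A)$, the restriction of $A^{\otimes r}$ to symmetric tensors. For $n$ rows, $A$ is replaced by $I_n\otimes A$. Hence the odd components vanish, and
\begin{equation}\label{cycles}
\big\langle L_A^{(2r)},L_B^{(2r)}\big\rangle=\tr\operatorname{Sym}^r(I_n\otimes A'B)
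=\frac1{r!}\sum_{\sigma}\ \prod_{\text{cycles }c\text{ of }\sigma}n\tr\{(A'B)^{|c|}\},
\end{equation}
where $\sigma$ runs over the permutations of $r$ elements. Recall that $\sum_\sigma n^{\#\text{cycles}}/r!=\binom{n+r-1}{r}$.

In (i), $\tr\{(A'B)^i\}=x^i$ with $x=(v'\tilde v)(u'\tilde u)$. Summing (\ref{cycles}) over $r$ gives $(1-x)^{-n}$.

In (ii), the traces are those of powers of $\sum_ja_jb_j'O$, where $O=O_2O_1'$ is Haar. For a given $\sigma$ their product is
\[
\sum_{j_1,\dots,j_r}\ \prod_{i=1}^r b_{j_i}'Oa_{j_{\sigma(i)}} .
\]
For odd $r$ its mean is zero, since $O$ and $-O$ have the same law. For even $r$, H\"older's inequality bounds the mean of each summand by $\E\zeta_q^r\prod_i\|a_{j_i}\|\|b_{j_i}\|$. Summing proves (ii). \qed

\section*{Proofs of Theorems}

\subsection*{Proof of Theorem \ref{bench}}

(a) After whitening, $\Sigma=I$ and $\|\beta_j\|^2\ge C_0$ for $j\in t$. With probability at least $1-Ce^{-cn}$, we have $\|E\|\le2\sqrt n$ and the eigenvalues of $X_t'X_t$ lie in $[\omega n/2,2n/\omega]$. For $k\subsetneq t$ put $K=t\setminus k$, $r=|K|$, $R=(I-P_k)Y$ and $B=\|\beta_K\|_F\ge\sqrt{C_0r}$. The Schur complement $X_K'(I-P_k)X_K$ has eigenvalues at least $\omega n/2$. Therefore
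\[
\|X_K'R\|_F\ge\omega nB/2-Cn\sqrt r\ge\omega nB/4,
\]
and some $j\in K$ has $\|x_j'R\|\ge\omega nB/(4\sqrt r)$.

As in \cite{tg}, consider the run in which the maximum is taken over active predictors only. It is independent of $X_{t^c}$. With probability at least $1-1/p$, at all its steps and for all $j\notin t$,
\[
\|x_j'R\|\le\omega^{-1/2}\big(\|R\|_F+\sqrt{6\log p}\,\|R\|\big)\le C\sqrt n\big(B\sqrt{\log p}+\sqrt q\big)\le\frac{CnB}{\sqrt{C_0r}} .
\]
For large $C_0$ the actual run thus agrees with the restricted run, which ends at $t$.

(b) For $|k|=s$, the vector $(\sx_k,\sy)$ has dimension at most $n/50$. With probability at least $1-2p^se^{-cn}$, for all such $k$, its sample second moment matrix lies between one half of its covariance and twice its covariance. Residual sums of squares are minima of the corresponding quadratic forms. So every $\Lambda_j(k)$ is within a factor $4$ of
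\[
\Var(\sx_j\mid\sx_{k\setminus j})\,/\,\Var(\sx_j\mid\sx_{k\setminus j},\sy).
\]
This ratio is $1$ for $j\notin t$, because $\sx_{t^c}$ is independent of $(\sx_t,\sy)$. Every $k\ne t$ contains such a $j$. For $k=t$ the ratio is $1+\lambda_j\Var(\sx_j\mid\sx_{t\setminus j})\ge1+\omega C_0>16$. Under $\PP_0$ it is always $1$. \qed

\subsection*{Proof of Theorem \ref{upper}}

Condition 1 gives $\ell\le s$ and $\ell\le2+C_0D/\log p$. Each round lists at most $(p+1)^\ell(2\ell+1)^\ell\le p^{3\ell}$ vectors, which proves the bound on the running time. Put $Q=s(q+\log p)$.

\subsubsection*{The population residuals}
Fix $k\subsetneq t$ and put $K=t\setminus k$. Let $\tilde\sx,\tilde\sy$ be the residuals of $\sx,\sy$ in the population regression on $\sx_k$. The covariance $\tilde\Gamma$ of $\tilde\sx_K$ has eigenvalues at least $\omega$.

Take $j\in K$, $u=\Sigma^{-1}\beta_j'$ and $h=\beta_Ku$. One entry of $h$ equals $\lambda_j$, so $h'\tilde\Gamma h\ge\omega\lambda_j^2\ge\lambda_j$. Since $\Var(u'\tilde\sy)=h'\tilde\Gamma h+\lambda_j$,
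\begin{equation}\label{strong}
\|\Cov(\tilde\sx_K,u'\tilde\sy)\|^2=\|\tilde\Gamma h\|^2\ge\omega\,h'\tilde\Gamma h\ge\tfrac\omega2\Var(u'\tilde\sy).
\end{equation}

For the analysis at this $k$, change coordinates in $\R^q$ so that $\Cov(\tilde\sy)=I$. This does not affect the statistics used by the procedure. Put $A=\Cov(\tilde\sx,\tilde\sy)$. Its rows outside $K$ vanish by Condition 2, and (\ref{strong}) gives $\omega/2\le\|A\|^2\le1/\omega$. Choose unit vectors $v\in\R^K$ and $a\in\R^q$ with $A_K'v=\|A\|a$.

\subsubsection*{Uniform bounds}
In any one part, condition on $X_k$ and use an orthonormal basis of the orthogonal complement of its columns. Then $R$ is a standard Gaussian matrix with $\lfloor n/3\rfloor-|k|$ rows and $q$ columns, and
\[
(I-P_k)X=RA'+G .
\]
Here $G$ is independent of $R$ and has independent Gaussian rows with covariance at most $I/\omega$. Let $P_R$ be the projection onto the columns of $R$, and put $\Xi=(R'R)^{-1}R'G_K$. By the Gaussian facts above, each of the following fails with probability at most $Cp^{-5s}$.
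\begin{itemize}
\item[(E1)] The singular values of $R$ lie in $[\sqrt n/3,\sqrt n]$.
\item[(E2)] $\|P_RG_K\|_F^2\le CQ$.
\item[(E3)] $|a'\Xi v|\le C\sqrt{s\log p/n}$ and $\|\Xi v\|\le C$.
\item[(E4)] For a given $u\ne0$, the vector $g=G'Ru/\|Ru\|$ has $\|g\|_{(s)}\le C\sqrt{s\log p}$.
\end{itemize}
For (E3), note that given $R$ satisfying (E1), $\Xi v$ is Gaussian with covariance at most $9I/(\omega n)$. For (E4), take a union bound over the sets of $s$ coordinates.

Apply (E1)--(E3) in all three parts. Apply (E4) in part 2 to every listed vector, as the list depends only on part 1. Apply it in part 3 to $\hat u$, which depends only on parts 1 and 2. There are fewer than $2^s$ models $k$. So with probability at least $1-C/p$ all these bounds hold for all $k\subsetneq t$, and we work on this event. Since $z(u)=\|Ru\|Au+g$, each such $u$, scaled to unit length, satisfies
\begin{equation}\label{zbound}
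\tfrac{\sqrt n}{3}\|Au\|-C\sqrt{s\log p}\ \le\ \|z_K(u)\|\ \le\ \|z(u)\|_{(s)}\ \le\ \sqrt n\|Au\|+C\sqrt{s\log p}.
\end{equation}

\subsubsection*{A good seed exists}
Suppose that no $j\in K$ exceeds the threshold in step 1. In part 3,
\[
\tfrac{\sqrt n}{3}\|A\|_F\le\|RA_K'\|_F\le\sqrt s\,\tau+\|P_RG_K\|_F ,
\]
so $\|A\|_F^2\le CQ/n$. In part 1, the matrix with columns $u_j$, $j\in K$, is $U=A_K'+\Xi$. For large $C_0$, (E1)--(E3) give
\[
\|U\|_F^2\le CQ/n,\qquad a'Uv\ge c,\qquad\|Uv\|\le C .
\]

We now use Maurey's sampling argument \cite{pisier}. Draw $j_1,\dots,j_\ell$ independently with probabilities $v_j^2$, and put $\bar u=\ell^{-1}\sum_iu_{j_i}/v_{j_i}$. Over these draws $\E\bar u=Uv$, so $\E(a'\bar u)^2\ge c$. By the choice of $\ell$ and Condition 1,
\[
\E\|\bar u\|^2\le\|Uv\|^2+\|U\|_F^2/\ell\le\frac{Cn}{C_0s\log p}.
\]
Also $\|A\bar u\|\ge|v'A_K\bar u|=\|A\|\,|a'\bar u|$. Hence some outcome $\bar u\ne0$ satisfies
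\begin{equation}\label{seed}
\|A\bar u\|^2/\|\bar u\|^2\ge cC_0\,s\log p/n .
\end{equation}

On the span belonging to its seed set, let $u^*$ maximize $\|Au\|$ subject to $\|R^{(1)}u\|=1$. Round the coordinates of $\ell u^*$ in the chosen basis to the nearest integers. This gives a listed vector $u$ with $\|R^{(1)}(u/\ell-u^*)\|\le1/2$. It follows that $\|Au\|/\|R^{(1)}u\|\ge\|Au^*\|/3$. By (E1), this listed vector satisfies (\ref{seed}) with $c/81$ in place of $c$.

Apply (\ref{zbound}) in part 2 to this vector and to $\hat u$, and then in part 3 to $\hat u$. We obtain
\[
\|z_K^{(3)}(\hat u)\|\ge(c\sqrt{C_0}-C)\sqrt{s\log p}.
\]
For large $C_0$, some $j\in K$ therefore has $|z_j^{(3)}(\hat u)|>\sqrt{6\log p/\omega}$.

\subsubsection*{No inactive predictor is added}
Consider the run in which both maxima over $j$ computed in part 3 are restricted to $t\setminus k$. It ends at $t$, and it is independent of $X^{(3)}_{t^c}$. With probability at least $1-C/p$, in all its rounds every $j\notin t$ has a projection of length at most $\tau$ and $|z_j^{(3)}(\hat u)|\le\sqrt{6\log p/\omega}$. We have shown that in each round an active predictor exceeds the first bound or, failing that, the second. By induction, the actual run agrees with the restricted run. \qed

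\subsection*{Proof of Theorem \ref{mcmc}}

Condition on $t$. Put
\[
m=\left\lfloor\frac{D}{24\log p}\right\rfloor,\qquad W_j=\sum_{k:\,|k\cap t|=j}w(k),\qquad W_{\le j}=W_0+\dots+W_j .
\]
Then $2b\le m\le s/100$ and $m\ge D/(48\log p)$. We show that $W_j/W_0$ decreases geometrically up to $j=m$.

\subsubsection*{Hiding the other active predictors}
Independently of the data, draw a uniform subset $M\subset t^c$ of size $N=\lceil p/(4n)\rceil$. For $S\subset t$ with $|S|=j\le m$, put $V=S\cup(t^c\setminus M)$ and
\[
Q_S=\frac{\sum_{S\subset k\subset V}w(k)}{\sum_{k\subset V}w(k)}\in[0,1].
\]
The denominator is at most $W_{\le j}$. A model of size at most $n$ avoids $M$ with probability at least $1-nN/(p-s)\ge1/2$. Hence
\begin{equation}\label{mask}
W_j/W_{\le j}\le2\,\E_M\sum_{|S|=j}Q_S .
\end{equation}

Fix $M$ and $S$. By (\ref{sym}), the weights $w(k)$ with $k\subset V$ depend on $X_{V^c}$ only through $X_{V^c}X_{V^c}'$. They do not change if $X_{V^c}$ is multiplied on the right by an independent Haar orthogonal matrix. After this operation the data have density $L=\E L_{vu'}$ with respect to $\PP_0$. Here $u$ is uniform on the sphere of $\R^q$. The vector $v$ is independent of $u$, equals $\varrho/\sqrt s$ on $S$ and zero on $V\setminus S$, and on $V^c$ is uniform on the sphere of radius $\varrho\sqrt{1-j/s}$.

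For two independent copies of $v$,
\[
a:=v'\tilde v=\varrho^2\{j/s+(1-j/s)\zeta\},
\]
where $\zeta$ is distributed as $\zeta_{|V^c|}$ and $|V^c|\ge N$. Lemma \ref{moment}(i) gives $\E_0L^2=\E(1-a\zeta_q)^{-n}$, with $\zeta_q$ independent of $a$.

The event $|\zeta|>1/n$ contributes at most
\[
2e^{-N/(2n^2)}(1+s\lambda)^n\le2e^{-n^5/8+2n^2}\le2 .
\]
Otherwise $|a|\le j/s+1/n\le1/2$, and $(1-a\zeta_q)^{-n}\le e^{2n|a\zeta_q|}$. The mean of this bound over $\zeta_q$ is at most
\[
2\exp(2n^2a^2/q)\le2\exp(4j^2\log^2p/D+4)\le2e^4p^{j/6}.
\]
Therefore
\begin{equation}\label{L2}
(\E_0L^2)^{1/2}\le11\,p^{j/12},\qquad0\le j\le m .
\end{equation}

\subsubsection*{Symmetry under the null}
Keep $V$ fixed, and define $Q_{S'}$ by the same formula for every subset $S'\subset V$ of size $j$. Permuting the columns in $V$ preserves both $\PP_0$ and $XX'$, so all the $Q_{S'}$ have the same mean under $\PP_0$. Their sum is at most $\binom nj$, because models have size at most $n$. Since $|V|\ge p/2$,
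\[
\E_0Q_S^2\le\E_0Q_S\le\binom nj\Big/\binom{|V|}{j}\le(2n/p)^j .
\]
By the Cauchy--Schwarz inequality, (\ref{mask}), (\ref{L2}) and $2ns^2\le\sqrt p$,
\[
\E_\lambda[W_j/W_{\le j}]\le22\,p^{j/12}(2ns^2/p)^{j/2}\le22\,p^{-j/6}.
\]
Condition 1 gives $p^{-1/12}\le1/3$. By Markov's inequality, with probability at least $1-33p^{-1/12}$ we have $W_j\le p^{-j/12}W_{\le j}$ for all $1\le j\le m$. Summing these inequalities gives $W_{\le m}\le2W_0$, and so
\begin{equation}\label{well}
W_j\le2p^{-j/12}W_0,\qquad1\le j\le m .
\end{equation}

\subsubsection*{The sampler}
The initial law has density at most $\sum_kw(k)/W_0$ with respect to the invariant law, and invariant kernels preserve this bound. At every time $i$, the event $|k_i\cap t|=j$ therefore has probability at most $W_j/W_0$. When $|k_i\cap t|$ first exceeds $m/2$, it is at most $m/2+b\le m$. By (\ref{well}), this happens within $T$ steps with probability at most
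\[
2T\sum_{j>m/2}p^{-j/12}\le3Tp^{-m/24}\le3Te^{-D/1200}.
\]
This proves (\ref{hit}). If $\pi(t)\ge1/2$, the total variation distance at time $T$ is at least $1/2-3Te^{-D/1200}$, which gives the mixing bound.

For the empty start, take $S=\emptyset$ and $V=t^c\setminus M$. The event $\sum_{k\subset V}w(k)>2w(\emptyset)$ implies $\pi(\emptyset)<1/2$. It thus has $\PP_0$-probability at most $\varepsilon$, and by (\ref{L2}) it has $\PP_\lambda$-probability at most $11\sqrt\varepsilon$. Given the data, $\sum_{k\subset V}w(k)/W_0$ lies in $[0,1]$ and has mean at least $1/2$ over $M$. It is therefore at least $1/4$ with probability at least $1/3$. Hence $\PP_\lambda\{W_0>8w(\emptyset)\}\le33\sqrt\varepsilon$. Outside this event, starting from the empty model multiplies the density bound by at most $8$. \qed

\subsection*{Proof of Theorem \ref{lowdeg}}

The density of $\PP_1$ is $L=\E L_{AO}$, where $A$ is $\beta\Omega^{-1/2}$ with its rows permuted at random. By the Cauchy--Schwarz inequality, it suffices to show that $\sum_{1\le r\le d/2}\|L^{(2r)}\|^2\le2p^{-1/4}$.

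Let $J$ be the number of nonzero rows shared by two independent copies of $A$. In Lemma \ref{moment}(ii) we have $\sum_j\|a_j\|\|b_j\|\le J\rho^2$. Odd $r$ contribute nothing. For $r=2i\le n$,
\[
\|L^{(4i)}\|^2\le\frac{(2n)^{2i}}{(2i)!}\,\frac{(2i-1)!!}{q^i}\,\rho^{4i}\,\E J^{2i}=\frac1{i!}\Big(\frac{2n^2\rho^4}{q}\Big)^i\E J^{2i}.
\]
We have $\PP(J=j)\le(s^2/p)^j\le p^{-j/2}$ and $j^{2i}p^{-j/4}\le\{8i/(e\log p)\}^{2i}$. Hence
\[
\E J^{2i}\le2p^{-1/4}\{8i/(e\log p)\}^{2i}.
\]
Using $i!\ge(i/e)^i$ and $i\le d/4$, we get
\[
\|L^{(4i)}\|^2\le2p^{-1/4}\Big(\frac{128\,i\,n^2\rho^4}{e\,q\log^2p}\Big)^i\le2p^{-1/4}\,2^{-i}.
\]
Summing over $i\ge1$ proves the bound. For the family (\ref{hard}), $\Omega=I$ and $\rho^2=\varrho^2/s<1/s$. \qed

\subsection*{Proof of Theorem \ref{reduction}}

Let $X_0\in\R^{n\times p}$ hold the PCA sample. Generate independent standard Gaussian matrices $Y\in\R^{n\times q}$ and $Z\in\R^{q\times p}$, and put $H=YY'/(4n)$. Outside an event of probability at most $2e^{-cn}$ we have $\|H\|\le1$, and we set
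\[
X=(I-H)^{1/2}X_0+YZ/\sqrt{4n}.
\]
Run the procedure on $(X,Y)$. Reject the null hypothesis if it returns a model $k$ of size $s$ with $\Lambda(k)>4$.

Under the null hypothesis, $X$ is standard Gaussian given $Y$. By Theorem \ref{bench}, the test rejects with probability at most $C/p$.

Under the alternative, complete $v$ to an orthonormal basis of $\R^p$. Given $Y$, the images of the basis vectors under $X$ are independent. They are standard Gaussian, except that
\[
Xv\sim N_n\big(0,(1-\theta)I+\theta H\big).
\]
This is the conditional law of $Yh+\sqrt{1-\theta}\,\xi$, where $h\sim N_q(0,\theta I/(4n))$ and $\xi\sim N_n(0,I)$ are independent of each other and of $Y$. So, up to total variation $2e^{-cn}$, the law of $(X,Y)$ is a mixture over $h$ of laws with independent Gaussian rows. In each row, $\sy\sim N_q(0,I)$, the variable $v'\sx-h'\sy$ is independent of $\sy$ with variance $1-\theta$, and $\sx$ is standard and independent of both on $v^\perp$.

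Put $\gamma=1-\theta+\|h\|^2$. Conditioning $\sy$ on $\sx$ shows that this is model (\ref{model}) with
\[
\Gamma=I-(1-\gamma)vv',\qquad\beta=vh'/\gamma,\qquad\Sigma=I-hh'/\gamma .
\]
With probability at least $1-Ce^{-cn}$, we have $1-\theta\le10^{-3}\le\|h\|^2\le1/2$. Then $\gamma\in[10^{-3},1]$, so Condition 2 holds with $t$ the support of $v$. For $j\in t$,
\[
\lambda_j=\frac{\|h\|^2}{s\gamma(1-\theta)}\ge\frac1{2s(1-\theta)}\ge\lambda .
\]
The procedure therefore returns $t$ with probability at least $1-\varepsilon-C/p$. By Theorem \ref{bench}(b), $\Lambda(t)>4$ with probability at least $1-C/p$. \qed

\section*{Declarations}

\subsection*{Data availability}
No data were used in this work.

\end{document}
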